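# REVERSAL FROM THE LOSS: SHARP NOISE LIMITS FOR LISTWISE AND COX TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many ranking models are trained by maximising the likelihood of an entire ordered list. Depending on the field, this objective is called ListMLE, the Plackett–Luce likelihood or the Cox partial likelihood. We determine how much noise it tolerates before it misorders the best candidates. Suppose that some score misorders at most a fraction $\eta$ of all pairs and that training lists have length $n$. Let $W_T$ be the loss minimiser's rank correlation within the true top $q$-fraction. We prove that its worst-case shortfall is

$$1-W_T\asymp\min\Big\{1,\ \frac{\eta}{q^2}+\frac1q\min\Big(n\eta,\frac1{\log(1/\eta)}\Big)\Big\},$$

uniformly in $n$, $q$ and $\eta$. The upper bound needs no noise model and extends to every fitted score through its excess loss. In the Cox limit $n=\infty$ we also find the leading constants. The worst concordance index is $1-(1+o(1))/(2\log(1/\eta))$, and complete reversal of the top group becomes possible at noise $\exp(-(e-1+o(1))/q)$. Corrupting fewer than one label in 8,000 can make the optimum order the whole top quintile backwards while overall Spearman stays above $0.98$.

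## 1 INTRODUCTION

A model that allocates resources among promising candidates has to order those candidates well. Listwise likelihoods seem suited to this task, because they use the full observed ranking and begin with its best member. They are standard in learning to rank, survival analysis and preference learning.

Anonymous (2026) introduced $W_T$, the Spearman correlation among the candidates with the best realised outcomes, and found it negative in all their standard-loss financial models. They proved that the Bayes score cannot reverse under independent log-concave noise. Their extension to fitted models assumes that the fitted ranks are already close to the Bayes ranks. Yet their experiments show that the training loss matters: moving from squared error to ListMLE raises overall Spearman from $0.050$ to $0.081$ and lowers $W_T$ from $-0.107$ to $-0.297$. This leaves a basic question. If the data can be ranked well, does training produce a score that ranks the top well?

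For listwise likelihoods, the answer can be no even on almost noiseless data. Take one feature that determines the outcome exactly, and send a few strong candidates, about $0.012\%$ of the population, to the bottom. The feature still orders the realised top quintile perfectly. The population Cox optimum can order it exactly backwards. We show that this example lies on a sharp boundary. Our contributions are:

- **A safety theorem for fitted scores.** We bound $1-W_T$ for every distribution and score, using the noise level, list length and excess loss. At the optimum, the bound is tight up to an absolute constant (Theorem 1).
- **An exponential gap between pairwise and listwise training.** To guarantee pairwise error $\epsilon$, pairwise training needs noise $O(\epsilon)$. Cox training needs noise at most $\exp(-(1+o(1))/(2\epsilon))$ (Theorem 2).
- **The threshold for complete reversal.** We give an explicit reversing optimum and prove that its exponent $e-1$ is best possible (Theorem 3).

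## 2 Related Work

**Consistency of ranking losses.** Xia et al. (2008) introduced ListMLE and studied it under an order-preserving assumption on the data. Lan et al. (2014) observed that it underweights the leading positions, and Duchi et al. (2013) proved inconsistency for broad classes of ranking surrogates. Nowak-Vila et al. (2023) give excess-risk bounds for the concordance index under model assumptions, and a costlier method for the general case. Under a correct Cox model, all batch sizes share one optimum (Zeng et al., 2024). We quantify the error of the standard loss when no model holds.

**Misspecification and outliers.** Struthers and Kalbfleisch (1986) characterised the limit of a misspecified Cox fit. Its sensitivity to unexpected long survivors is classical (Reid and Crépeau, 1985), and the analogous effect of poor finishes is known in racing data (Graves et al., 2003). Nagpal (2025) discusses the Cox connection for preference learning, and Wu et al. (2026) propose a robust listwise objective. Biased coefficients need not change a ranking, however. To our knowledge, neither the logarithmic law nor the reversal threshold was known.

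**Pairwise training.** The pairwise logistic optimum sorts by Borda count (Siththaranjan et al., 2024), which approximates the least pairwise error within a factor of five (Coppersmith et al., 2010). This covers optima in the case $n=2$, $q=1$ of Theorem 1.

## 3 Problem Formulation

### 3.1 Ranking quality and noise

A *population* is a law of $(X,Y)$ with $Y$ atomless. The outcome rank $U=F_Y(Y)$ is uniform, and $m=E[U\mid X]$. A *score* is a bounded measurable function $f=f(X)$. Primes mark an independent copy. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Ranking measures).** Let $\mathcal T=\{U\ge1-q\}$ and $V=(U-1+q)/q$. Put

$$W_T(f)=3E[\operatorname{sgn}(f-f')(V-V')\mid\mathcal T,\mathcal T'],$$

$$D(f)=P\big((f-f')(U-U')<0\big)+\tfrac12P(f=f').$$

For $0<\eta\le1/2$, a population is *$\eta$-noisy* if $D(g)\le\eta$ for some score $g$.

**Interpretation.** $W_T$ is the Spearman correlation within $\mathcal T$, with score ties broken at random. At $q=1$ it is the overall correlation $\rho_S$. The concordance index is $1-D$. Since $E[|V-V'|\mid\mathcal T,\mathcal T']=1/3$,

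$$1-W_T=\frac{12}{q^3}E\Big[(U-U')\big(\mathbf 1\{f<f'\}+\tfrac12\mathbf 1\{f=f'\}\big);\ 1-q\le U'<U\Big].\tag{1}$$

### 3.2 The listwise loss and its residuals

Write $\theta=e^f$. Draw $n$ independent candidates, index them by increasing outcome, and put $S_k=\theta_1+\dots+\theta_k$. Also put $S(u)=E[\theta;U\le u]$. The losses are

$$\mathcal L_n(f)=\frac1nE\sum_{k=1}^n\log\frac{S_k}{\theta_k},\qquad \mathcal L_\infty(f)=E\log\frac{S(U)}{\theta(X)}.$$

Here $\mathcal L_n$ is ListMLE and $\mathcal L_2$ is the pairwise logistic loss. The limit $\mathcal L_\infty$ is the uncensored population Cox loss, with the best outcome treated as the earliest event. Let $\Delta=\mathcal L_n(f)-\inf\mathcal L_n$ be the excess loss. An *optimum* is a score with $\Delta=0$.

The Cox–Snell residual (Cox and Snell, 1968) of candidate $i$ is $\xi_i=\theta_i\Lambda_i$, where $\Lambda_i=\sum_{k\ge i}1/S_k$. Let $\psi(u,\theta)$ be the expected residual of a candidate with rank $u$ and weight $\theta$ among $n-1$ random others. For $n=\infty$, set $\psi(u,\theta)=\theta\Lambda(u)$ with $\Lambda(u)=\int_u^1dv/S(v)$. Finally, put

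$$\Psi=\psi(U,\theta(X)),\qquad r=E[\Psi\mid X],\qquad\varphi(t)=(t-1)\log t\ge0.$$

**Proposition 1 (Conservation law).** *Every score satisfies $E\varphi(\Psi)\le1+E[(r-1)f]$, with equality when $n=\infty$. Every Cox optimum therefore has $E\varphi(\Psi)=1$. Proof: Appendix A.*

The optimal residuals thus have the same dispersion however clean the data are.

## 4 When and Why Listwise Training Reverses

### 4.1 Safety theorem: how much noise is tolerated?

Let $L=\log(1/\eta)$ and $\omega=\min\{n\eta,1/L\}$.

**Theorem 1 (Noise tolerance).** *The following hold for all $n\in\{2,3,\dots,\infty\}$, $q\in(0,1]$ and $\eta\in(0,1/2]$.*

*(a) In every $\eta$-noisy population, every score satisfies*

$$1-W_T(f)\le C\Big(\frac{\eta+\sqrt\Delta}{q^2}+\frac\omega q\Big),\qquad D(f)\le C\big(\omega+\sqrt\Delta\big).$$

*(b) Some $\eta$-noisy population has an optimum with $1-W_T\ge c\min\{1,\eta/q^2+\omega/q\}$.*

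*(c) In some $\eta$-noisy population, every score has $1-W_T\ge c\min\{1,\eta/q^2\}$.*

The proofs are in Appendices B and C. No constant depends on the range of $f$, and part (a) does not require an optimum to exist. By (c), the term $\eta/q^2$ is unavoidable for any method. The term $\omega/q$ is the cost of the loss.

**Corollary 1 (Reversal with finite lists).** *Let $q$ be sufficiently small and $n\ge1/q$. Every optimum has $W_T>0$ when $\eta\le\max\{cq/n,e^{-C/q}\}$. An optimum with $W_T\le-1/2$ occurs at $\eta=\max\{Cq/n,e^{-c/q}\}$.*

### 4.2 The Cox limit: how much concordance is lost?

**Theorem 2 (Sharp logarithmic law).** *As $\eta\to0$, the supremum of $D(f)$ over all Cox optima of $\eta$-noisy populations is*

$$\frac{1+o(1)}{2\log(1/\eta)}.$$

*Intuition:* Suppose that rare failures determine the scores of a mass $M$ of strong candidates. The fitted log-weights then rise with slope about $1/M$ along the clean ranks. A failure rate near $\eta$ places the affected candidates at rank about $ML$. The resulting error $2M(1-ML)$ peaks at $1/(2L)$. Appendix D proves that no population does worse.

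### 4.3 Complete reversal: how few labels suffice?

For $0<q<1-1/e$, put $b_0=q/(e-1)$. Let $\zeta_q$ be the unique root in $(0,b_0)$ of

$$\zeta=b_0\exp\big(-(1-q-\zeta)/b_0\big).$$

**Theorem 3 (Reversal threshold).**

*(a) There are populations with $X\in[0,1]$ and $X=U$ outside an event of probability arbitrarily close to $\zeta_q$, whose Cox optimum has $W_T=-1$. This optimum is piecewise linear with two pieces.*

*(b) Let $\eta_{\rm rev}(q)$ be the infimum of noise levels at which some Cox optimum has $W_T=-1$. As $q\to0$,*

$$\eta_{\rm rev}(q)=\exp\big(-(e-1+o(1))/q\big).$$

Table 1: Corrupted fraction at which Theorem 3(a) gives complete reversal.

| $q$ | 0.50 | 0.30 | 0.20 | 0.10 | 0.05 |
|---|---|---|---|---|---|
| $\zeta_q$ | $6.5\cdot10^{-2}$ | $3.2\cdot10^{-3}$ | $1.2\cdot10^{-4}$ | $1.1\cdot10^{-8}$ | $1.9\cdot10^{-16}$ |

At $q=0.2$, the optimum has $\rho_S>0.98$ and the conditional mean rank $m$ has $W_T=+1$ (Appendix E). Anonymous (2026) showed that aggregate Spearman can hide a reversed top group. Here exact training produces that hidden reversal.

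### 4.4 The mechanism: aversion to rare failures

**Proposition 2 (Risk aversion).** *Let $f$ be an optimum. For almost every pair $x,x'$, if $E[h(U)\mid x]\ge E[h(U)\mid x']$ for all increasing concave $h$, then $f(x)\ge f(x')$. For $n=2$, the optimum sorts by $m$. Proof: Appendix A.*

At a constant score, the Cox gradient is the classical log-rank statistic, which rewards $\log U$. Proposition 2 shows that this concavity persists at the optimum. Under independent additive noise, it makes the optimum a non-decreasing function of the signal. The harm arises when stronger candidates also carry more downside risk.

## 5 What Follows for Training?

### 5.1 How long should the lists be?

If $n\le1/q$, then $\omega/q\le\eta/q^2$. The optimum then matches the best worst-case guarantee of any score, up to a constant. If $n$ is much larger than $1/q$, it loses a factor of order $nq$ at small noise. Roughly one true-top candidate per list is therefore the boundary of worst-case optimal training.

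### 5.2 Does the guarantee survive dependence?

Candidates that share a query, date or annotator may have dependent outcomes. Let $R$ be an arbitrary random ranking of $n$ fixed items, and let $f\in\mathbb R^n$. Define $\mathcal L_n$ and $\Delta$ by averaging over $R$. Let $D(f)$ be the expected fraction of pairs on which $f$ and $R$ disagree, with ties counted as one half.

**Theorem 4 (Arbitrary rankings).** *If some strict ordering has $D\le\eta$, then every $f$ has $D(f)\le C(\omega+\sqrt\Delta)$. Proof: Appendix F.*

## 6 Discussion

**Implications for practice.** A negative $W_T$ can originate in the objective even when the features order the top perfectly. More data and larger models do not repair this, because the failure occurs at the population optimum. Averaging the loss over short sublists restores the optimal worst-case order.

**Limitations and future work.** The bounds are worst-case and assume uncensored outcomes. Table 1 concerns the Cox limit; with finite $n\ge1/q$, reversal needs noise of order at least $q/n$. The leading constant for finite $n$ remains open. We do not identify the cause of reversal in financial data, where noise is large and squared-error models also reverse.

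## 7 Conclusion

The ranking error of listwise likelihood training is governed by $\min\{n\eta,1/\log(1/\eta)\}$, and this error can concentrate in the top group. The law gives fitted models a safety guarantee without a noise model, and it shows that long lists can reverse the best candidates at exponentially small noise.

## A Residuals: Identities and Proofs

Put $\gamma_k=\sum_{i\le k}(\xi_i-1)$ and $\gamma(v)=E[\Psi-1;U\le v]$. Exchanging the order of summation or integration gives

$$\gamma_k=S_k\Lambda_{k+1}\quad(n<\infty),\qquad\gamma(v)=S(v)\Lambda(v)\quad(n=\infty),\tag{2}$$

where $\Lambda_{n+1}=0$. In particular $Er=1$. For $n=\infty$ it also follows that

$$(\log\Lambda)'=-1/\gamma.\tag{3}$$

We will use the elementary bound

$$t\le K+\varphi(t)\mathbf 1\{t>1\}/\log K\qquad(t>0,\ K>1).\tag{4}$$

**Lemma 1 (Calibration).** *$E(r-1)^+=E(1-r)^+\le\sqrt\Delta$. A score is an optimum if and only if $r=1$ almost surely.*

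*Proof.* As in Hunter (2004), apply $\log t\le t-1$ to each ratio of partial sums. For bounded $h$ this gives

$$\mathcal L_n(f+h)-\mathcal L_n(f)\le E[r(e^h-1)-h].$$

Take $s=\frac12E|r-1|\le1$ and $h=s\operatorname{sgn}(1-r)$. Since $e^h-1\le h+s^2$, the right side is at most $-2s^2+s^2$. Hence $s^2\le\Delta$. Conversely, $\mathcal L_n$ is convex and its derivative in direction $h$ is $E[(r-1)h]$, so $r=1$ implies optimality. ∎

*Proof of Proposition 1.* For finite $n$, (2) gives $\Lambda_k/\Lambda_{k+1}=1+1/\gamma_k$. Summation by parts yields

$$\sum_i(\xi_i-1)\log\Lambda_i=\sum_{k<n}\gamma_k\log(1+1/\gamma_k)\le n.$$

Add $\sum_i(\xi_i-1)f_i$, divide by $n$ and take expectations:

$$\frac1nE\sum_i\varphi(\xi_i)\le1+E[(r-1)f].\tag{5}$$

The function $\varphi$ is convex and $\Psi$ is a conditional mean of the residual, so Jensen's inequality gives the claim.

For $n=\infty$, integration by parts and (3) give

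$$E[(\Psi-1)\log\Lambda(U)]=\int_0^1\log\Lambda\,d\gamma=1.$$

The boundary terms vanish because $f$ is bounded. Adding $E[(\Psi-1)f]$ proves the equality, and Lemma 1 gives the statement about optima. ∎

Let $\nu=1/(n-1)$, with $\nu=0$ for $n=\infty$.

**Lemma 2 (Shape).** *The function $\psi$ is strictly increasing in $\theta$. In $u$, it is strictly decreasing, convex and $(n-1)$-Lipschitz. The ratio $\psi(u,\theta)/(1+\nu-u)$ is non-increasing in $u$.*

*Proof.* Let $n$ be finite, and let $T_j(v)$ be the total weight with rank below $v$ among $j$ independent candidates. The residual of our candidate sums $\theta/S_k$ over all partial sums that contain it. One of these is the whole list. Each of the others ends immediately below a better candidate. Taking expectations gives

$$\psi(u,\theta)=\int_u^{1+\nu}\beta(v,\theta)\,dv,\qquad
\beta(v,\theta)=\begin{cases}(n-1)E\dfrac{\theta}{\theta+T_{n-2}(v)},&v\le1,\\[2mm](n-1)E\dfrac{\theta}{\theta+T_{n-1}(1)},&v>1.\end{cases}\tag{6}$$

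For $n=\infty$ the same formula holds with $\beta=\theta/S(v)$. In both cases $0<\beta\le n-1$, and $\beta$ is non-increasing in $v$ and strictly increasing in $\theta$. All claims follow. ∎

*Proof of Proposition 2.* The function $-\psi(\cdot,\theta(x'))$ is increasing and concave. Hence

$$E[\psi(U,\theta(x'))\mid x]\le r(x')=1=E[\psi(U,\theta(x))\mid x],$$

which forces $\theta(x')\le\theta(x)$. For $n=2$, (6) turns $r=1$ into $m=\psi(1,\theta)$, which is strictly increasing in $\theta$. ∎

**Equivalent rank.** Define $z=z(X)=\inf\{u\in(0,1]:\psi(u,\theta(X))\le1\}$, with $z=1$ if the set is empty. This is a non-decreasing function of $f$. We have $\psi(z,\theta)\le1$ if $z<1$, and $\psi(z,\theta)\ge1$ if $z>0$. The last claim of Lemma 2 therefore gives

$$1-\psi(u,\theta)\ge\frac{u-z}{1+\nu-z}\quad(u>z),\qquad\psi(u,\theta)-1\ge\frac{z-u}2\quad(u<z).\tag{7}$$

## B Safety Theorem: Upper Bound

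The next lemma compares displacements with inversions, in the manner of Diaconis and Graham (1977). Put

$$A=\min\{(U-z)^+,q\}\mathbf 1_{\mathcal T},\qquad B=(z-U)^+,\qquad\Pi_q=P(1-q\le U'<U,\ z\le z').$$

**Lemma 3.** *In an $\eta$-noisy population, $E(U-m)^+=E(m-U)^+\le\eta$. Moreover, for $0<s<1$,*

$$\Pi_q\le\frac{EA}{1-s}+\frac{EB}s,\qquad1-W_T\le\frac{12\,\Pi_q}{q^2},\qquad D\le2\Pi_1.$$

*Proof.* Let $R_g$ be the midrank of a score $g$ with $D(g)\le\eta$. Then

$$R_g-U=\tfrac12E[\operatorname{sgn}(g-g')-\operatorname{sgn}(U-U')\mid X,U],$$

so $E|R_g-U|\le\eta$. Since $|m-R_g|\le E[|U-R_g|\mid X]$, we get $E|U-m|\le2\eta$. This proves the first claim.

On the event defining $\Pi_q$ we have $0<U-U'\le A+B'$. So either $U-U'\le A/(1-s)$ or $U-U'\le B'/s$. Condition on the unprimed candidate in the first case and on the primed candidate in the second. Uniformity of the remaining rank bounds $\Pi_q$. The last two inequalities follow from (1) and Definition 1, because $f\le f'$ implies $z\le z'$. ∎

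*Proof of Theorem 1(a).*

**Step 1: rescale.** Replace $f$ by $tf$, where $t$ minimises $\mathcal L_n(tf)$ on $[0,1]$. The excess loss does not increase. The new score has $E[(r-1)f]\le0$, so $E\varphi(\Psi)\le1$. Define $z$ from the new score. The original event $f\le f'$ still implies $z\le z'$, even if $t=0$. Lemma 3 therefore bounds the errors of the original score.

**Step 2: upward displacement.** Jensen's inequality gives $r\ge\psi(m,\theta)$. By (7), $(z-m)^+\le2(r-1)^+$. Hence

$$EB\le\eta+2\sqrt\Delta.$$

**Step 3: downward displacement.** On $\mathcal T\cap\{U>z\}$, write $d=U-z$. By (7), $1-\Psi\ge d/(d+q+\nu)$. It follows that

$$A\le(2q+\nu)(1-\Psi)^+.$$

For $\delta\ge0$, let $\mathcal G_\delta=\{z<m-\delta\}$ and $H_\delta=E[(\Psi-1)^+;\mathcal G_\delta]$. Outside $\mathcal G_\delta$ we have $A\le(U-m)^++\delta$. The event $\mathcal G_\delta$ depends only on $X$, so Lemma 1 gives

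$$E[(1-\Psi)^+;\mathcal G_\delta]\le H_\delta+\sqrt\Delta.\tag{8}$$

Therefore

$$EA\le\eta+\delta+(2q+\nu)(H_\delta+\sqrt\Delta).\tag{9}$$

**Step 4: two bounds on $H_\delta$.** On $\mathcal G_\delta$, the inequality $\Psi>1$ implies $U<z<m-\delta$. The Lipschitz bound in Lemma 2 gives $H_0\le(n-1)\eta$. Thus, for finite $n$,

$$EA\le2\eta+2qn\eta+3\sqrt\Delta.\tag{10}$$

Also $P(U<m-\delta)\le\eta/\delta$, so (4) gives $H_\delta\le K\eta/\delta+1/\log K$. Choosing $\delta=1/K=\eta^{1/3}$ in (9) yields

$$EA\le5\eta^{1/3}+3(2q+\nu)/L+3\sqrt\Delta.\tag{11}$$

**Step 5: combine.** By Lemma 3 with $s=1/2$, it suffices to show $EA\le C(\eta+q\omega+\sqrt\Delta)$. This follows from (10) if $\omega=n\eta$. It also follows if $\nu>q$, since then $nq\le2$.

Otherwise $\omega=1/L$ and $\nu\le q$. If $qL\le1$, the claimed bound on $1-W_T$ is trivial. If $qL>1$, then $\eta^{1/3}\le C/L^2\le Cq/L$, and (11) applies. Taking $q=1$ and using $\eta\le\omega$ gives the bound on $D$. ∎

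## C Safety Theorem: Matching Constructions

### C.1 Existence of optima

We use the connectivity condition of Ford (1957). Suppose that $X$ takes finitely many values. Draw an edge $x\to x'$ when $P(X=x,X'=x',U>U')>0$. If this graph is strongly connected, an optimum exists.

Indeed, for finite $n$ each loss term is nonnegative. For $n=\infty$, the integrand is at least the integrable variable $\log G_X(U)$, where $G_x(u)=P(X=x,U\le u)$. For each edge, some term exceeds $f(x')-f(x)$ minus a constant on a fixed event of positive probability. Sublevel sets of $\mathcal L_n$ are therefore bounded modulo additive constants, and continuity gives a minimiser.

### C.2 Unavoidable error

*Proof of Theorem 1(c).* Let $\alpha=\min\{1/2,\eta/(8q^2)\}$ and start with $Z=U$. For a top candidate, with independent probability $\alpha$, redraw $Z$ uniformly on $[1-q,1]$. Then, for any candidate, with a small independent probability $\epsilon>0$, redraw $Z$ uniformly on $[0,1]$. Let $X$ be the cell containing $Z$ in a finite partition into intervals of length at most $\epsilon$.

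The cell order has $D\le2\alpha q^2+3\epsilon\le\eta$, and an optimum exists by C.1. Consider two top candidates. If the first was redrawn, then $V$ is independent of $(X,X',V')$. The conditional mean of $\operatorname{sgn}(f-f')(V-V')$ is then at most $E|1/2-V'|=1/4$. Otherwise it is at most $1/3$. Hence every score has $W_T\le1-\alpha/4$. ∎

### C.3 Rare failures

Fix $0<\zeta\le a\le1/4$ with $\zeta\le1/8$. Put $M=a+\zeta$ and $I=(1-a,1]$. Set $Z=U$ if $U>\zeta$. If $U\le\zeta$, call the candidate *failed* and draw $Z$ uniformly from $I$.

Partition $(\zeta,1]$ into finitely many intervals of length at most $\zeta$, with $1-a$ as an endpoint. Let $X$ be the cell containing $Z$. The cell order has $D\le3\zeta$. Each cell in $I$ fails with probability $\zeta/M$. Every cell has an edge to each cell in $I$, and those cells have edges to all the others, so an optimum exists.

Fix an optimum. For a cell outside $I$, the equation $r=1$ puts $z$ inside that cell. Hence the weight $w(v)$ of the cell containing $v$ is non-decreasing on $(\zeta,1-a]$. Moreover,

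$$\gamma(v)\le M\qquad(\zeta\le v\le1-a).\tag{12}$$

To see this, note that complete cells below $v$ contribute zero. The partial cell contributes at most $\zeta$. Failed candidates contribute at most $E[\Psi;Z\in I]-\zeta=M-\zeta$.

**Lemma 4.** *(i) If $n=\infty$ and $v_*=\zeta+M\log(M/\zeta)\le1-a$, every cell in $I$ has $z\le v_*$.*

*(ii) There is an absolute $c_0>0$ such that, if $M\le c_0\min\{n\zeta,1/\log(1/\zeta)\}$, every cell in $I$ has weight below $w(1/2)$.*

*Proof.* (i) Equations (3) and (12) give $\Lambda(v_*)\le(\zeta/M)\Lambda(\zeta)$. For a cell in $I$,

$$1=r\ge(\zeta/M)\,\theta\Lambda(\zeta)\ge\theta\Lambda(v_*).$$

(ii) For $n=\infty$, part (i) gives $z\le1/8+c_0<1/2-\zeta$, which suffices. Let $n$ be finite and $h=\max\{7M,2/n\}$. We first show that $w(v+h)>2w(v-h)$ whenever $[v-h,v+h]\subset[1/4,1/2]$.

Suppose not. Let $N_-$ and $N_+$ count the list members with ranks in $(v-h,v]$ and $(v,v+h]$. Let $k$ count those with rank at most $v$. By (2),

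$$\gamma_k\ge\sum_{i=1}^{N_+}\frac{N_-}{N_-+2i}\ge\frac13\min(N_-,N_+).$$

Since $E(N_+-N_-)^2=2nh$ and $nh\ge2$,

$$E\min(N_-,N_+)\ge nh-\sqrt{nh/2}\ge nh/2.$$

But $E\gamma_k=n\gamma(v)\le nM$. This gives $h\le6M$, a contradiction.

Iterating the doubling inequality shows, for small $c_0$, that

$$w(1/4)/w(1/2)\le2^{1-1/(8h)}\le2\big(2^{-1/(56M)}+2^{-n/16}\big)\le C(\zeta+1/n).$$

Let $\theta_*$ be the largest weight in $I$, and suppose $\theta_*\ge w(1/2)$. For $v\le1/4$,

$$S(v)\le\zeta\theta_*+w(1/4)\le C(\zeta+1/n)\theta_*.$$

Jensen's inequality in (6) gives $\beta(v,\theta_*)\ge1/(\nu+S(v)/\theta_*)\ge c/(\zeta+1/n)$. Integrating over $[1/8,1/4]$,

$$1=r\ge\frac\zeta M\,\psi(\zeta,\theta_*)\ge\frac{c\,\zeta}{8M(\zeta+1/n)}.$$

Thus $M\ge(c/16)\min\{1,n\zeta\}$, with $c$ independent of $c_0$. This is impossible for small $c_0$. ∎

*Proof of Theorem 1(b).* Take $\zeta=\eta/4$ and $M=\min\{q/4,\ c_0n\zeta,\ c_0/\log(1/\zeta)\}$. Then $M/q\ge c\min\{1,\omega/q\}$.

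If $M\ge2\zeta$, apply Lemma 4(ii) with $a=M-\zeta$. Every pair with $U\in I$ and $U'\in(1-q/2,1-q/4)$ is inverted. By (1),

$$1-W_T\ge\frac{12}{q^3}\cdot\frac{aq^2}{32}\ge\frac{3M}{16q}.$$

If $M<2\zeta$, then $M/q\le\min\{1,\eta/q^2\}$, a level that C.2 attains up to a constant. In either case, one of the two constructions gives the claim. ∎

*Proof of Corollary 1.* The first claim follows by substitution in Theorem 1(a). For the second, take $a=q/2$ and $\zeta=\max\{q/(c_0n),e^{-c_0/q}\}$. For small $q$ we have $\zeta\le a$, so $M\le q$ and Lemma 4(ii) applies. The upper half of $\mathcal T$ is scored below the lower half, and (1) gives $1-W_T\ge3/2$. The noise is at most $3\zeta$. ∎

## D The Logarithmic Law: Complete Proof

*Proof of Theorem 2.*

**Lower bound.** In C.3, take $\zeta=\eta/4$ and $M=1/(2L)$. For small $\eta$, Lemma 4(i) gives $z\le1/2+\zeta$ throughout $I$. These cells are scored below every candidate with $1/2+2\zeta<U\le1-a$. Hence

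$$D\ge2a(1/2-a-2\zeta)=(1-o(1))/(2L).$$

**Upper bound.** At an optimum, $r=1$ and $E\varphi(\Psi)=1$. Put $\delta=L^{-2}$, and take $\eta$ small enough that $\eta/\delta<\delta$. Define

$$N=\{U<m-\delta\},\qquad M=E[(\Psi-1)^+;N]+4\delta,\qquad J=E[\varphi(\Psi);\Psi>1].$$

Both $N$ and $\{U>m+\delta\}$ have probability at most $\eta/\delta$. Since $r=1$,

$$E[\Psi;m\le v+\delta]=P(m\le v+\delta)\le v+3\delta.$$

The event $\{U\le v\}$ lies in $N\cup\{m\le v+\delta\}$, so $\gamma(v)\le M$ for every $v$.

Apply (4) with $K=\delta^2/\eta$, and write $L_1=\log K=L-4\log L$. This gives $J\ge L_1(M-5\delta)$. Since $J\le1$,

$$\sup_v\gamma(v)\le M\le(1+o(1))/L.\tag{13}$$

Let $t=(U-z)^+/M$. On $\{U>z\}$, (3) gives $\Psi=\Lambda(U)/\Lambda(z)\le e^{-t}$. The function $\varphi$ decreases on $(0,1]$, and $te^{-t}\le1-e^{-t}$. On this event, therefore,

$$t=\varphi(e^{-t})+te^{-t}\le\varphi(\Psi)+1-\Psi.$$

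Integrate over $\mathcal G_\delta$, using (8) and $H_\delta\le M$:

$$E[t;\mathcal G_\delta]\le1-J+M\le1-L_1M+O(1/L).$$

Maximising the resulting quadratic in $M$ yields

$$E(U-z)^+\le\eta+\delta+M\big(1+O(1/L)-L_1M\big)\le\frac{1+o(1)}{4L}.$$

Step 2 of Appendix B gives $EB\le\eta$. Lemma 3 with $q=1$ and $s=1/L$ now gives $D\le(1+o(1))/(2L)$. All error terms are uniform over populations. ∎

## E Complete Reversal: Construction and Sharpness

### E.1 An explicit optimum

*Proof of Theorem 3(a).* Put $p=1-q$. For small $\kappa\ge0$, define

$$f(x)=\min(x-p,0)/b-\kappa(x-p)^+.$$

We choose the population to make this score optimal. Define a trial function $S$ by

$$S(v)=b\,\theta(v)\ \text{ on }[\zeta,p],\qquad S(v)=b+\int_p^v\theta\ \text{ on }[p,1],$$

with linear interpolation from $S(0)=0$ on $[0,\zeta]$. Let $\Lambda(u)=\int_u^1dv/S(v)$.

Choose $b=b_\kappa$ so that $\Lambda(p)=1$. This value is unique and continuous in $\kappa$. At $\kappa=0$ it solves $\log(1+q/b)=1$, so it equals $b_0$. Direct integration gives $\theta\Lambda=1$ on $[\zeta,p]$. The average of $\Lambda$ on $[0,\zeta]$ is

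$$\lambda=\frac{b+\zeta}{S(\zeta)}=(1+\zeta/b)\,e^{(p-\zeta)/b}.$$

On $(p,1)$, put

$$\pi(x)=\frac{1-\theta(x)\Lambda(x)}{\lambda\theta(x)-1}.\tag{14}$$

We need $\int\pi=\zeta$. Since $(S\Lambda)'=\theta\Lambda-1$ on $(p,1)$, the numerator in (14) integrates to $b$. At $\kappa=0$, therefore, $\int\pi=b/(\lambda-1)$. With $t=\zeta/b$, the sign of $\int\pi-\zeta$ is that of $e^{-p/b}-te^{-t}$.

The assumption $q<1-1/e$ means $p/b_0>1$. This sign thus changes at a unique $t\in(0,1)$, which corresponds to $\zeta_q$. At that root $\lambda=1+1/t>2$. By continuity, for small $\kappa>0$ the function $\pi$ is positive and $\int\pi=\zeta$ has a root $\zeta$ tending to $\zeta_q$.

Now let $X=U$ when $U>\zeta$. When $U\le\zeta$, draw $X$ independently with density $\pi/\zeta$. Integrating (14) after clearing its denominator gives $\lambda\int\pi\theta=b+\zeta$. Hence $\int\pi\theta=S(\zeta)$, so the trial function is the true $S$.

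On $(\zeta,p]$ we have $r=\theta\Lambda=1$. On $(p,1)$, (14) gives

$$r=\frac{\theta\Lambda+\pi\theta\lambda}{1+\pi}=1.$$

By Lemma 1, $f$ is an optimum. It is unique up to a constant, by the equality case of Hölder's inequality applied to each $S(u)$. On $\mathcal T$ we have $X=U$ and $f$ strictly decreasing, so $W_T=-1$. ∎

Equation (1), applied to the whole population, gives $\rho_S\ge1-2q^3-6\zeta-O(\kappa)$. This exceeds $0.98$ at $q=0.2$ for small $\kappa$. On the top interval, $m(x)=(x+\pi(x)\zeta/2)/(1+\pi(x))$. At $q=0.2$ and $\kappa=0$ we have $0<\pi'=t/S<0.01$. So $m$ is strictly increasing there for small $\kappa$, and $W_T(m)=+1$.

### E.2 No smaller noise suffices

*Proof of Theorem 3(b).* In E.1 the score $X$ has $D\le2\zeta$. Hence $\eta_{\rm rev}\le2\zeta_q=\exp(-(e-1+o(1))/q)$.

Conversely, let a Cox optimum of an $\eta$-noisy population have $W_T=-1$. On $\mathcal T$ we then have $\theta(X)=\vartheta(U)$ almost surely, for some non-increasing $\vartheta$. Thus $S'=\vartheta$ almost everywhere on $(p,1)$. Let

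$$v_0=\inf\{v>p:\vartheta(v)\Lambda(v)\le1\}<1.$$

By monotonicity and continuity of $\Lambda$, we have $\vartheta\le1/\Lambda(v_0)$ on $(v_0,1)$ and $\vartheta\ge1/\Lambda(v_0)$ on $(p,v_0)$.

**Above $v_0$.** Here $S(v)\le S(v_0)+(v-v_0)/\Lambda(v_0)$. Integrating $1/S$ gives

$$\Lambda(v_0)\ge\Lambda(v_0)\log\Big(1+\frac{1-v_0}{\gamma(v_0)}\Big).$$

By (13), $1-v_0\le(e-1)\gamma(v_0)\le(e-1+o(1))/L$.

**Below $v_0$.** Let $\delta=L^{-2}$. If $p<U<v_0-\delta$, Lemma 2 gives

$$\Psi\ge\frac{\Lambda(U)}{\Lambda(v_0)}\ge\frac{1-U}{1-v_0}\ge1+\delta.$$

Let $G=\{p+\delta<m<v_0-2\delta\}$, and recall that $P(|U-m|>\delta)\le2\eta/\delta$. Since $r=1$,

$$P(G)=E[\Psi;G]\ge(1+\delta)\big(P(G)-2\eta/\delta\big).$$

So $P(G)\le4\eta/\delta^2$. Uniformity of $U$ also gives $P(G)\ge v_0-p-5\delta-2\eta/\delta$. Hence $v_0-p=O(L^{-2})$.

Adding the two lengths gives $q\le(e-1+o(1))/L$ as $\eta\to0$, which is the matching bound. ∎

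## F Arbitrary Rankings

*Proof of Theorem 4.* Label the items so that the reference order is $1<\dots<n$. Let $R_i$ be the position of item $i$ from the bottom, and let $e_i=E|R_i-i|/n$. Total displacement is at most twice the number of inversions, so the average of $e_i$ is at most $\eta$.

Rescale $f$ as in Appendix B. Put $\xi_i=\theta_i\Lambda_{R_i}\le n$ and $r_i=E\xi_i$. The proofs of Lemma 1 and (5) use only inequalities that hold for each list. Averaged over items, they show that $|r_i-1|$ has mean at most $2\sqrt\Delta$ and that $E\varphi(\xi_i)$ has mean at most $1$.

Take $i>j$ with $\theta_i\le\theta_j$. Put $d=(i-j)/n$ and $Z=(|R_i-i|+|R_j-j|)/n$. We compare the two residuals in each realised list.

- If $R_j<R_i$, monotonicity of $\Lambda_k/(n+1-k)$ gives $\xi_j-\xi_i\ge\xi_i(R_i-R_j)/n\ge(d-Z)\xi_i$.
- If $R_j>R_i$, then $\theta_i/S_k\le1$ for $k\ge R_i$ gives $\xi_j-\xi_i\ge R_i-R_j\ge n(d-Z)$.

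In both cases $\xi_j-\xi_i\ge d\xi_i-nZ$. Taking expectations gives $d\le b_i+b_j$, where

$$b_i=2|r_i-1|+ne_i.$$

For a second bound, let $\delta=1/K=\eta^{1/3}$. If $d>2\delta$, the first case applies whenever $Z\le2\delta$. Therefore

$$\xi_j-\xi_i\ge(d-2\delta)\xi_i-2\xi_i\mathbf 1\{Z>2\delta\}.$$

Take expectations and use (4) and Markov's inequality. This again gives $d\le b_i+b_j$, now with

$$b_i=2|r_i-1|+\delta+Ke_i/\delta+2E\varphi(\xi_i)/\log K.$$

The same inequality is trivial when $d\le2\delta$.

For the better of these two choices, the average $\bar b$ is at most $C(\omega+\sqrt\Delta)$. Every inverted or tied pair has $i-j\le2n\max(b_i,b_j)$. There are at most $4n\sum_ib_i$ such pairs, a fraction at most $16\bar b$ of all pairs. Hence $D(f)\le\eta+16\bar b\le C(\omega+\sqrt\Delta)$. ∎
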